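\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\newcommand{\Prob}{\operatorname{Prob}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\title{Phase Averages and the Roots of $SU(2)$ Polynomials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give an elementary proof of the theorem of Bogomolny, Bohigas and Leb{\oe}uf
that the roots of a complex Gaussian $SU(2)$ polynomial of any degree have a
uniform mean density on the Riemann sphere. By a phase average borrowed from
the problem of mean motion, the mean number of roots in $|z|<r$ is
$\sum_k k\,p_k$, where $p_k$ is the probability that at $z=r$ the $k$-th term
exceeds in modulus the sum of the others. For $SU(2)$ polynomials the $p_k$ are
the binomial distribution, and the theorem is the formula for its mean. The
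only computations are a geometric series and the integral of an exponential.
The same average gives the exact mean fraction of roots on the unit circle for
self-inversive polynomials whose free coefficients are independent centred
complex Gaussians.
\end{abstract}

\section{Introduction}

A quantum state of spin $N/2$ can be represented by a polynomial of degree $N$,
and hence by $N$ points on the sphere. When the classical motion is chaotic,
random matrix theory suggests treating the components of an eigenstate as
Gaussian variables. Under this hypothesis Bogomolny, Bohigas and Leb{\oe}uf
\cite{bbl} proved that the mean density of the points is exactly uniform for
every $N$. This is the theorem of their paper, Eq.~(4.7) there. They obtained
it by representing delta functions as Fourier integrals and averaging over the
coefficients. Much shorter proofs are known, based on the invariance of the
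ensemble under $SU(2)$ \cite{kos,han,hkpv} or on the logarithmic potential of
the roots \cite{ek,sz,sod}.

Our aim is a proof which is just as short and needs none of these tools. We
expand $z\psi'(z)/\psi(z)$ once over the roots of the polynomial $\psi$ and
once over its terms. Both expansions consist of fractions $u/(u+v)$, and
averaging such a fraction over the phase of $u$ only records whether $|u|>|v|$.
The first expansion therefore counts roots, while the second reduces to
problems of degree one.

The term-by-term average is an old device of celestial mechanics. Following
Bohl \cite{bohl}, Hartman, van Kampen and Wintner \cite{hkw} and Weyl
\cite{weyl} determined the mean angular velocity of a sum of vectors rotating
with rationally independent frequencies. Each frequency is weighted by the
probability that its vector is longer than the sum of the others (see
\cite{rom}, Theorem~2). The link between that problem and Gaussian sums is
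noted in \cite{bf}. We add the application to $SU(2)$ polynomials, and the
remark that a sign property of the Poisson kernel settles all convergence
questions and also solves the self-inversive problem. We have not seen either
proof in the literature. No result of the works just cited is assumed below.

In Section~2 we establish the three elementary properties that we need.
Section~3 states the theorem and compares its proof with the known ones. In
Section~4, which is independent of Section~3, we recover a second result of
\cite{bbl}, the fraction of the roots of a Gaussian self-inversive polynomial
that lie on the unit circle. The two proofs are completed in the appendices.
The whole proof of the theorem consists of Section~2 and Appendix~A.

\section{Some Elementary Averages}

Brackets denote expectation. We call a complex random variable \emph{circular}
if it has a density which depends only on the modulus. We call it
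\emph{Gaussian} if its real and imaginary parts are independent centred normal
variables with the same standard deviation. A sum of independent Gaussian
variables is Gaussian, and the squared modulus of a Gaussian variable is
exponentially distributed. We shall use the Poisson kernel
\begin{equation}\label{K}
K(u,v)=2\re\frac{u}{u+v}-1=\frac{|u|^2-|v|^2}{|u+v|^2}\ .
\end{equation}

\begin{itemize}
\item[(i)] \emph{For complex numbers with $|u|\neq|v|$,}
\begin{equation}\label{geo}
\int_0^{2\pi}\frac{ue^{it}}{ue^{it}+v}\,\frac{dt}{2\pi}=
\begin{cases}1&\text{if }|u|>|v|,\\ 0&\text{if }|u|<|v|.\end{cases}
\end{equation}
Indeed, the integrand is a geometric series in $e^{-it}v/u$ in the first case
and in $e^{it}u/v$ in the second, with constant term $1$ and $0$ respectively.

\item[(ii)] \emph{If $u$ is circular and $v$ is independent of $u$, then}
\begin{equation}\label{mean}
\av{|K(u,v)|}=1,\qquad \av{\re\frac{u}{u+v}}=\Prob\,(|u|>|v|)\ .
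\end{equation}
To see this, fix $|u|$ and $v$. Almost surely $|u|\ne|v|$, and the phase of $u$
is uniform. By (i) the mean of $K$ over this phase is $\pm1$. By (\ref{K}) the
sign of $K$ does not depend on the phase, so the mean of $|K|$ is $1$. This
proves the first equality and shows that $\av{|\re (u/(u+v))|}\le1$. The second
equality then follows from (i) and Fubini's theorem.

\item[(iii)] \emph{If $u$ and $v$ are independent and Gaussian, with
$\av{|u|^2}=A>0$ and $\av{|v|^2}=B>0$, then}
\begin{equation}\label{race}
\Prob\,(|u|>|v|)=\int_0^\infty e^{-x/A}\,e^{-x/B}\,\frac{dx}{B}=\frac{A}{A+B}\ .
\end{equation}
Here we have conditioned on $|v|^2=x$.
\end{itemize}

\section{The $SU(2)$ Ensemble}

\subsection{The equidistribution of the roots}

Consider the polynomial
\begin{equation}\label{psi}
\psi(z)=\sum_{k=0}^N\sqrt{C_N^k}\;a_k\,z^k ,
\end{equation}
where $C_N^k=N!/(k!\,(N-k)!)$, and identify the plane with the sphere through
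$z=\cot(\theta/2)\,e^{i\phi}$. Roots are counted with multiplicity. To say that
their mean density is $\av{\rho}$ means that the expected number of roots in
any Borel set is the integral of $\av{\rho}$ over that set.

\medskip
\noindent\textbf{Theorem} (Bogomolny, Bohigas and Leb{\oe}uf).
\emph{Let $N\ge1$, and let $a_0,\dots,a_N$ be independent Gaussian variables
with the same positive variance. Then the mean density of the roots of $\psi$
is}
\begin{equation}\label{thm}
\av{\rho(z)}d^2z=\frac N\pi\,\frac{d^2z}{(1+|z|^2)^2}
=\frac{N}{4\pi}\sin\theta\,d\theta\,d\phi\ .
\end{equation}

Normalizing the vector $(a_0,\dots,a_N)$ does not move the roots. The result
therefore holds also when this vector is uniform on the unit sphere of
$\mathbb C^{N+1}$, as it is in random matrix theory.

The proof, given in Appendix~A, passes through an identity which does not
require Gaussian variables. Let $P(z)=\sum_{k=0}^N b_kz^k$ have independent
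circular coefficients, and let $n(r)$ be the number of its roots in $|z|<r$.
Then for every $r>0$
\begin{equation}\label{count}
\av{n(r)}=\sum_{k=0}^N k\,p_k(r),\qquad
p_k(r)=\Prob\Big(|b_k|\,r^k>\Big|\sum_{\ell\ne k}b_\ell\,r^\ell\Big|\Big)\ .
\end{equation}
This may be read as an averaged form of Rouch\'e's theorem, according to which
$n(r)=k$ if the $k$-th term dominates on the whole circle $|z|=r$. For the
polynomial (\ref{psi}), property (iii) shows that $p_k(r)$ is the probability
of $k$ successes in $N$ independent trials with success probability
$r^2/(1+r^2)$. That number is also the fraction of the sphere covered by the
disc $|z|<r$.

The case $N=1$ shows what is going on. The only root is $-b_0/b_1$, and
(\ref{count}) merely says that it lies in the disc with probability
$\Prob\,(|b_1|r>|b_0|)$. For higher degree, (\ref{count}) is a linear
combination of probabilities of this same kind.

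\subsection{Comparison with the known proofs}

Apart from the computation in \cite{bbl} and other versions of the Kac--Rice
method, we know of three routes to (\ref{thm}).

The first uses symmetry \cite{kos,han,hkpv}. One lets $SU(2)$ act on
polynomials by weighted M\"obius substitutions. One proves that the action
preserves the joint law of the $N+1$ coefficients, through its unitarity or
through the covariance kernel. One then invokes the uniqueness of the invariant
measure on the sphere. In our proof the only symmetry is the multiplication of
a coefficient by a phase.

The second uses potential theory \cite{ek,sz,sod}. One recovers the roots from
$\log|\psi|$ by the distributional Laplacian or by Jensen's formula. One then
checks that the logarithm may be averaged, and differentiates the result. Our
proof averages the number of roots itself.

The third, which is the closest, uses the argument principle. See \cite{sv} for
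real coefficients, and \cite{bf}, Lemmas 3.1(a) and 3.4, for complex Gaussian
processes. There the mean of the logarithmic derivative is found from the joint
Gaussian law of the function and its derivative, and integrability is a
separate step. In our proof the two variables being compared are independent
from the start, and integrability comes with the identity (\ref{mean}).

These three arguments are brief once their tools are granted, and the first two
extend to settings where ours does not. The simplification here is that the
proof remains brief with everything written out, beyond Fubini's theorem and
the addition of independent normal variables.

\section{Self-Inversive Polynomials}

The theorem uses the value of the second average in (\ref{mean}). The value of
the first gives the number of roots of a self-inversive polynomial on the unit
circle $\mathcal C$. Let $M=\lfloor N/2\rfloor$ and
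\begin{equation}\label{si}
P(z)=\sum_{k=0}^M\left(a_kz^k+\bar a_kz^{N-k}\right),
\end{equation}
where the $a_k$ are independent Gaussian variables whose real and imaginary
parts have standard deviation $\sigma_k\ge0$. For even $N$ the middle
coefficient is thus $2\re a_M$. Put
\begin{equation}\label{g}
g_1=\sum_{k=0}^M\sigma_k^2,\qquad
g_2=\sum_{k=0}^M\Big(\frac N2-k\Big)^2\sigma_k^2 ,
\end{equation}
and assume $g_2>0$. We show in Appendix~B that the mean density of the roots
$e^{i\theta}$ on $\mathcal C$, and their mean number divided by $N$, are
\begin{equation}\label{nu}
\av{\rho(\theta)}=\frac1\pi\sqrt{\frac{g_2}{g_1}}\ ,\qquad
\av{\nu}=\frac2N\sqrt{\frac{g_2}{g_1}}\ .
\end{equation}
These are Eqs.~(A.22) and (3.20) of \cite{bbl}. The sums printed with those
equations start at $k=1$, which is our case $\sigma_0=0$. For odd $N$ and equal
variances we have $g_2/g_1=N(N+2)/12$, so that
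\begin{equation}
\av{\nu}=\sqrt{\frac{N+2}{3N}}\ .
\end{equation}
This equals $1$ for $N=1$, as it must, and tends to $1/\sqrt3$ as $N\to\infty$.

Eq.~(\ref{nu}) is an instance of Rice's formula \cite{rice}. Edelman and
Kostlan \cite{ek} derive it from the area swept out by the equators of a curve
on a high-dimensional sphere. The first step of Appendix~B is the same idea on
a circle, where it is immediate. It leads to the phase velocity of a Gaussian
signal, whose distribution was studied by Rice \cite{rice2}. We do not need
that distribution, because the velocity turns out to be a constant times
$K(u,v)$ for two independent variables $u$ and $v$.

\section{Concluding remarks}

We have obtained two exact results of \cite{bbl} from the geometric series
(\ref{geo}). The mean of the kernel $K$ gives the uniform density of the roots
of Gaussian $SU(2)$ polynomials. The mean of $|K|$ gives the density on
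$\mathcal C$ for centred Gaussian self-inversive polynomials.

In the first problem the Gaussian law serves only to evaluate the $p_k$. For
independent Gaussian $b_k$ with arbitrary standard deviations $\sigma_k>0$,
Eqs.~(\ref{count}) and (\ref{race}) give the known formula
$\av{n(r)}=\sum_k k\,\sigma_k^2r^{2k}/\sum_k\sigma_k^2r^{2k}$ (cf.~\cite{ek},
Section~8). For other independent circular coefficients (\ref{count}) is still
exact. We have not reconsidered the other computations of \cite{bbl}, such as
the two-point function, the variance of $\nu$, and the self-inversive
polynomials with fixed extreme coefficients.

\appendix
\renewcommand{\thesection}{Appendix \Alph{section}}
\renewcommand{\theequation}{\Alph{section}.\arabic{equation}}

\section{}

This appendix derives the identity (\ref{count}), and from it the theorem.

\medskip
\noindent\textbf{1.} Let $P(z)=\sum_{k=0}^Nb_kz^k$ have independent circular
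coefficients, and fix $r>0$. Almost surely $P$ has $N$ roots $z_1,\dots,z_N$.
Almost surely none has modulus $r$, since for given $b_1,\dots,b_N$ this would
confine $b_0$ to a smooth curve, which has zero area. For $z=re^{i\phi}$ put
$u_k=b_kz^k$ and $v_k=P(z)-u_k$. Then
\begin{equation}\label{two}
\sum_{j=1}^N\frac{z}{z-z_j}\;=\;\frac{zP'(z)}{P(z)}\;=\;
\sum_{k=0}^N k\,\frac{u_k}{u_k+v_k}\ .
\end{equation}
Take real parts and average over $\phi$. By (i) the left side gives $n(r)$, so
\begin{equation}
n(r)=\sum_{k=0}^Nk\int_0^{2\pi}\re\frac{u_k}{u_k+v_k}\;\frac{d\phi}{2\pi}\ .
\end{equation}
For each $\phi$ the variable $u_k$ is circular and independent of $v_k$, and
the law of the pair does not depend on $\phi$. By (ii) the integrand has mean
$p_k(r)$, and its modulus has mean at most $1$. Taking expectations under the
integral gives (\ref{count}).

\medskip
\noindent\textbf{2.} Now let $b_k=\sqrt{C_N^k}\,a_k$, with the $a_k$ as in the
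theorem. Then $u_k$ and $v_k$ are independent and Gaussian, and (iii) gives
\begin{equation}
p_k(r)=\frac{C_N^k\,r^{2k}}{\sum_\ell C_N^\ell\,r^{2\ell}}
=C_N^k\,q^k(1-q)^{N-k},\qquad q=\frac{r^2}{1+r^2}\ .
\end{equation}
This binomial distribution has mean $Nq$. With $r=\cot(\theta/2)$ we obtain
\begin{equation}\label{cap}
\av{n(r)}=\frac{Nr^2}{1+r^2}=N\,\frac{1+\cos\theta}{2}\ .
\end{equation}

\medskip
\noindent\textbf{3.} The right side of (\ref{cap}) is $N/4\pi$ times the
spherical area of the cap $|z|<r$. The substitution $a_k\to e^{ik\alpha}a_k$
preserves the ensemble and turns the roots through the angle $-\alpha$. A
sector of the cap therefore receives a share of (\ref{cap}) proportional to its
opening angle. A finite measure is determined by its values on these sectors,
and (\ref{thm}) follows. \hfill$\square$

\section{}

This appendix derives Eq.~(\ref{nu}). With $\lambda_k=N/2-k$, the polynomial
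(\ref{si}) satisfies
\begin{equation}
e^{-iN\theta/2}P(e^{i\theta})=2\re F(\theta),\qquad
F(\theta)=\sum_{k=0}^M\bar a_k\,e^{i\lambda_k\theta}.
\end{equation}

\medskip
\noindent\textbf{1.} Almost surely $F$ has no real zero, by the zero-area
argument of Appendix~A applied to a coefficient with $\sigma_k>0$. Write
$F=|F|e^{i\chi}$ with $\chi$ real analytic, and let $I\subset[0,2\pi)$ be an
interval. The ensemble is invariant under $F\to e^{i\alpha}F$. We may therefore
count the zeros of $\cos(\chi+\alpha)$ in $I$, with $\alpha$ independent and
uniform in $[0,2\pi)$.

If $\chi$ is constant there are no such zeros, except for two values of
$\alpha$. Otherwise the finitely many zeros of $\chi'$ cut $I$ into intervals
on which $\chi$ is strictly monotonic. On each of these the number of zeros,
averaged over $\alpha$, is the variation of $\chi$ divided by $\pi$. Multiple
zeros require $\chi'=0$, so they occur for only finitely many $\alpha$. Hence
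the mean number of roots $e^{i\theta}$ with $\theta\in I$ is
\begin{equation}\label{var}
\frac1\pi\int_I\av{|\chi'(\theta)|}\,d\theta\ .
\end{equation}

\medskip
\noindent\textbf{2.} Fix $\theta$, put $\omega=\sqrt{g_2/g_1}$, and define
\begin{equation}
u=\omega F-iF'=\sum_k(\omega+\lambda_k)\,\bar a_ke^{i\lambda_k\theta},\qquad
v=\omega F+iF'=\sum_k(\omega-\lambda_k)\,\bar a_ke^{i\lambda_k\theta}.
\end{equation}
Then $u+v=2\omega F$ and
$|u|^2-|v|^2=4\omega\im(\bar FF')=4\omega|F|^2\chi'$. By (\ref{K}),
\begin{equation}
\chi'(\theta)=\omega\,K(u,v)\ .
\end{equation}
The variables $u$ and $v$ are jointly Gaussian, with $\av{uv}=0$ and
$\av{u\bar v}=2(\omega^2g_1-g_2)=0$, so they are independent. Moreover $u$ has
positive variance, since every $\omega+\lambda_k$ is positive, and so $u$ is
circular. Property (ii) now gives $\av{|\chi'(\theta)|}=\omega$. Inserting this
in (\ref{var}) proves (\ref{nu}). \hfill$\square$

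\end{document}
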